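\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Str}{\mathcal{S}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Closed-Loop SQP Needs a Reserve:\\ Horizon-Free Convergence for Constrained Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback in the forward pass lets Differential Dynamic Programming (DDP) optimize unstable systems over long horizons. It is natural to expect that suitable feedback gains retain this advantage under inequality constraints. We prove that in general no gains do. On a well-conditioned minimum-fuel problem with box constraints, closed-loop sequential quadratic programming (SQP) needs exponentially many iterations in the horizon under every feedback law, and so does control-limited DDP. The remedy is to change the search direction: it must leave a \emph{reserve} in the constraints, quadratic in the step, for the feedback to spend. We show that this gives feasible iterates and convergence bounds with no horizon-dependent constants, for stabilizable nonlinear systems with nonconvex state and control constraints. The method reaches scaled stationarity at the rate $O(\varepsilon^{-2})$ without any constraint qualification. Under a Slater condition and a second-order condition, it converges linearly at every time-step from a neighborhood of horizon-independent size, even if the active constraints are linearly dependent. If they are independent, a Newton variant converges quadratically from such a neighborhood.
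\end{abstract}

\section{Introduction}

Consider a system with state $x_k\in\reals^n$, control $u_k\in\reals^m$ and a given initial state $x_0$. Write $z_k=(x_k,u_k)$ for $k<N$ and $z_N=x_N$. We study the trajectory optimization problem
\begin{equation}\label{ocp}
\min_z\ \J(z):=\sum_{k=0}^N l_k(z_k)\quad\text{s.t.}\quad x_{k+1}=f_k(z_k)\ \ (k<N),\qquad c_k(z_k)\ge0\ \ (k\le N).
\end{equation}
The costs $l_k$ are nonnegative on feasible trajectories. The vector-valued functions $c_k$ encode control bounds, obstacles and mixed constraints.

Shooting methods for \eqref{ocp} compute a perturbation from a local model, and obtain the next iterate by a \emph{rollout} through the nonlinear dynamics. For an unstable system, an open-loop rollout amplifies the linearization error exponentially in $N$. DDP suppresses this error by feedback.

Singh, Slotine and Sindhwani \cite{SSS} carried this mechanism over to constrained problems. Their Hybrid SQP method solves the usual quadratic program (QP) and tracks its solution with gains obtained from the sensitivities of that QP, either exact or smoothed by a barrier. They hypothesized that closing the loop stabilizes and accelerates shooting SQP, and supported this by experiments. The underlying question is whether feedback can remove the dependence of the iteration count on the horizon when constraints are active, and which gains do so.

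\smallskip\noindent{\bf Contributions:}
We answer this question in two parts. First, changing the gains is not enough. Theorem~\ref{thm:lower} gives a time-invariant problem with one state on which Hybrid SQP and control-limited DDP need $\Omega(2^{N/2})$ iterations, as long as the cost of their iterates stays bounded. For SQP, the bound holds however the controls after the first time-step are chosen.

Second, ordinary stabilizing gains are enough once the sub-problem leaves a reserve. We prove a global complexity bound (Theorem~\ref{thm:global}), linear convergence at every time-step (Theorem~\ref{thm:linear}), and quadratic convergence (Theorem~\ref{thm:newton}). All constants are polynomial in one conditioning parameter and independent of $N$. None of these results needs strict complementarity, and only the last needs the linear independence constraint qualification (LICQ). The main technical step is a weighted form of the descent inequality. It replaces the exponential decay of sensitivity on which horizon-uniform analyses usually rest.

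\smallskip\noindent{\bf Related Work:}
For constrained DDP, local quadratic convergence \cite{IPDDP} and global convergence \cite{Filter} are known at a fixed horizon. Global complexity bounds are known without inequality constraints \cite{Roulet}. An SQP variant with inequalities is posed as future work in \cite{Filter}, and control constraints in \cite{Roulet}. Tightening constraints is an established device in tube model predictive control \cite{Cannon,Kohler} and in feasible optimization methods \cite{PT,AST}. To our knowledge, its necessity for closed-loop shooting and the horizon-free rates below are new. Appendix~\ref{app:related} gives further attribution.

\section{Closed-Loop Shooting SQP}

At a feasible trajectory $z$, let $g_k=\nabla l_k(z_k)$, let $J_k$ be the Jacobian of $c_k$, and let $[A_k\ B_k]$ be the Jacobian of $f_k$. A perturbation $\delta$ has components $\delta_k=(\delta x_k,\delta u_k)$. The linearized dynamics define the subspace
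\[
\T:=\{\delta:\ \delta x_0=0,\ \ \delta x_{k+1}=A_k\delta x_k+B_k\delta u_k\}.
\]
Given Hessian models $Z_k$, the standard sub-problem is
\begin{equation}\label{qp}
\min_{\delta\in\T}\ \sum_k\Big(g_k^T\delta_k+\tfrac12\delta_k^TZ_k\delta_k\Big)\quad\text{s.t.}\quad c_k+J_k\delta_k\ge0 .
\end{equation}
The closed-loop rollout of $\delta\in\T$ with gains $K_k$ is the trajectory $z^+$ given by
\begin{equation}\label{roll}
x_0^+=x_0,\qquad u_k^+=u_k+\delta u_k+K_k(x_k^+-x_k-\delta x_k),\qquad x_{k+1}^+=f_k(z_k^+).
\end{equation}
Hybrid SQP \cite{SSS} applies \eqref{roll} to $\alpha\delta$, where $\delta$ solves \eqref{qp} and $\alpha\in(0,1]$, and clips the controls to their bounds.

We use $|\cdot|$ for Euclidean and operator norms at one time-step, $\|\cdot\|$ for these norms over the whole horizon, and $\|h\|_\infty=\max_k|h_k|$. For costates $\lambda_k$ and multipliers $y_k\ge0$, the stage Lagrangian is
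\[
L_k(z_k)=l_k(z_k)-y_k^Tc_k(z_k)+\lambda_{k+1}^Tf_k(z_k)-\lambda_k^Tx_k ,
\]
where the third term is absent for $k=N$. The Karush--Kuhn--Tucker (KKT) residual of a triple with $z$ feasible is
\[
\res(z,\lambda,y)=\max_k\big(|\nabla L_k|+|\min(c_k,y_k)|\big),
\]
with the minimum taken componentwise. We write $H$ for the block-diagonal matrix with blocks $\nabla^2L_k$. For a set $I$ of inequality constraints, $G_I$ is the joint Jacobian of the initial condition, the dynamics equations and the constraints in $I$.

\subsection{Conditioning}

One parameter $\Gamma\ge2$ measures the conditioning of the problem. \emph{Throughout, $C$ denotes a quantity, at least $1$, that is bounded by a universal polynomial in $\Gamma$.} It may change between occurrences, and it does not depend on $N$, $n$ or $m$. The following assumptions concern a feasible trajectory $z$.

\begin{assumption}[Smoothness and stabilizability]\label{as:stab}
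Each $c_k$ has between $1$ and $\Gamma$ components. On the unit ball around $z_k$, we have $|l_k|,|c_k|\le\Gamma$, the first two derivatives of $l_k,f_k,c_k$ have norm at most $\Gamma$, and their second derivatives are $\Gamma$-Lipschitz. The gains used at $z$ satisfy
\begin{equation}\label{stab}
|K_k|\le\Gamma,\qquad |(A_{k-1}+B_{k-1}K_{k-1})\cdots(A_j+B_jK_j)|\le\Gamma(1-1/\Gamma)^{k-j}\quad(j<k).
\end{equation}
\end{assumption}

A time-step without constraints is given the constant constraint $1\ge0$. Condition \eqref{stab} does not involve the constraints. If any gains satisfy it, then so do the LQR gains with identity weights, with $\Gamma$ replaced by $C$. Indeed, comparison with the given gains yields $I\preceq P_k\preceq CI$ for the Riccati matrices, and $x^TP_kx$ decreases by $|x|^2+|K_kx|^2$ at each step of the LQR closed loop.

\begin{assumption}[Linearized Slater condition]\label{as:slater}
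There is $d\in\T$ with $\|d\|_\infty\le\Gamma$ and $c_k+J_kd_k\ge\Gamma^{-1}\one$ for all $k$.
\end{assumption}

This is a uniform Mangasarian--Fromovitz condition. It allows dependent active constraints.

\section{Reserve SQP}

We first show that the direction \eqref{qp} cannot be rescued by feedback. We then modify the sub-problem.

\subsection{Saturation Defeats Every Feedback Law}

Let $N\ge2$. Consider the following minimum-fuel problem, with scalar state and control $u_k=(w_k,v_k)$:
\begin{equation}\label{fuel}
\min\ \sum_{k=0}^{N-1}(w_k+2v_k^2)+\tfrac12x_N^2\quad\text{s.t.}\quad x_{k+1}=2x_k+w_k+v_k^2,\quad x_0=-\tfrac12,\quad u_k\in[0,2]\times[-1,1].
\end{equation}
Put $a=2^{1-N}$ and $\J^*=1-a^2/2$. Solving the dynamics gives
\begin{align}
x_1&=-1+w_0+v_0^2=ax_N-\sum_{k=1}^{N-1}2^{-k}(w_k+v_k^2),\label{x1}\\
\J-\J^*&=\tfrac12(x_N+a)^2+\sum_{k=0}^{N-1}\big[(1-2^{-k})w_k+(2-2^{-k})v_k^2\big].\label{gap}
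\end{align}
The optimal plan therefore applies $w_0=1-a^2$ and then coasts, with all other controls zero. Let $z(s)$ be the warm start obtained from it by setting $v_0=s$ and $w_0=1-a^2-s^2$. This trajectory has the optimal states and the optimal active set, and its cost is $\J^*+s^2$.

Call a Hessian model \emph{admissible} if $Z_N\ge1$ and, in the variables $(x,w,v)$,
\[
Z_k=\mathrm{diag}(\xi_k,\rho_k,\chi_k),\qquad \xi_k\ge0,\quad 0\le\rho_k\le\tfrac18,\quad \chi_k>0 .
\]
This covers the Gauss--Newton model. It also covers the exact Hessian at any costate, convexified as in \cite{SSS} with an eigenvalue floor in $(0,1/8]$. The model may change between iterations.

\begin{theorem}\label{thm:lower}
Let $0<s\le1/10$ and $R\ge1$. Let $z^0=z(s),z^1,\ldots$ be feasible trajectories of \eqref{fuel} with cost at most $R^2/2$. Suppose that one of the following holds, with admissible models and arbitrary step lengths $\alpha_t\in[0,1]$.
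\begin{enumerate}
\item[(a)] For each $t$ we have $u_0^{t+1}=u_0^t+\alpha_t\delta u_0^t$, where $\delta^t$ solves \eqref{qp} at $z^t$. The controls $u_1^{t+1},\ldots,u_{N-1}^{t+1}$ are arbitrary.
\item[(b)] The trajectories are the iterates of control-limited DDP \cite{Tassa}.
\end{enumerate}
Then
\[
\J(z^t)-\J^*\ge\tfrac14\big(\J(z^0)-\J^*\big)\qquad\text{for all }\ t\le\frac{s\,2^{N/2}}{6\sqrt R}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since the tracking error in \eqref{roll} is zero at $k=0$, case (a) includes Hybrid SQP with exact, barrier-smoothed or LQR gains, and with any nonlinear feedback. A line-search that decreases the cost has $R=2$. Whatever the merit function, finishing in polynomially many iterations requires accepting iterates of exponentially large cost.

\begin{remark}
A step that changes $v_0$ by $\Delta v$ overshoots the planned value of $x_1$ by $(\Delta v)^2$. The later controls can only push the state further up. Equation \eqref{x1} shows that $x_1$ must stay below $aR$, so the plan has to leave room for the overshoot. A margin that is quadratic in the step is therefore necessary.
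\end{remark}

\subsection{A Forward Recursion for the Reserve}

Set $\theta=1-1/(2\Gamma)$ and $M=256\,\Gamma^8$. We bound the tracking error by one additional scalar state:
\begin{equation}\label{tube}
r_{-1}=0,\qquad r_k=\theta r_{k-1}+|\delta_k|^2 .
\end{equation}
The \emph{reserve sub-problem} is the convex program
\begin{equation}\label{sub}
\min_{\delta\in\T}\ \sum_k\big(g_k^T\delta_k+M|\delta_k|^2\big)\quad\text{s.t.}\quad c_k+J_k\delta_k\ge Mr_k(\delta)\one .
\end{equation}
The point $\delta=0$ is always feasible. A \emph{reserve step} applies \eqref{roll} to the solution of \eqref{sub}, without clipping or line-search. We attach the multipliers $(\lambda,y)$ of \eqref{sub} to the trajectory $z$ at which it was posed, and set
\[
Y_k=\one^Ty_k,\qquad \pi_k=\sum_{j\ge k}\theta^{j-k}Y_j,\qquad E_k=|\nabla L_k|^2+y_k^Tc_k .
\]

\begin{theorem}\label{thm:global}
Let $z^0,z^1,\ldots$ be generated by reserve steps from a feasible $z^0$, and let Assumption~\ref{as:stab} hold at each iterate. Put $\Delta=\J(z^0)-\inf\J$, with the infimum over feasible trajectories.
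\begin{enumerate}
\item[(a)] If $z^0$ satisfies the inequalities strictly, then so does every iterate, and
\[
\sum_{t\ge0}\ \sum_{k=0}^N\left(\frac{|\nabla L_k^t|^2}{1+\pi_k^t}+(y_k^t)^Tc_k^t\right)\le4M\Delta .
\]
\item[(b)] If Assumption~\ref{as:slater} holds at each iterate, then every iterate is feasible, $\|\lambda^t\|_\infty+\|y^t\|_\infty\le C$, and $\sum_t\sum_kE_k^t\le C\Delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:global}. Part (a) needs no constraint qualification, and scales the residual by the nearby multipliers. In part (b), some iterate among the first $1+C\Delta/\varepsilon^2$ has $\sum_kE_k\le\varepsilon^2$. This order in $\varepsilon$ is optimal for first-order methods even without dynamics or constraints \cite{Carmon}. Since $\Delta\le\Gamma(N+1)$, the average of $E_k$ over the horizon falls below $\varepsilon^2$ within $1+C/\varepsilon^2$ iterations, for every $N$.

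\subsection{Convergence at Every Time-Step without LICQ}

A small average can hide a large error at a few time-steps. Likewise, a Euclidean neighborhood of fixed radius allows a typical error of only $N^{-1/2}$ per time-step. We therefore want guarantees in $\|\cdot\|_\infty$. Define the strongly active set $\Str(y)=\{(k,i):y_{k,i}\ge1/\Gamma\}$. We consider two conditions.

\smallskip\noindent{\bf Second-order condition at $z^*$.} The trajectory $z^*$ is a KKT point with multipliers satisfying $\|\lambda^*\|_\infty,\|y^*\|_\infty\le\Gamma$. For every $(\lambda,y)$ with $\res(z^*,\lambda,y)\le1/\Gamma$, the matrices at $(z^*,\lambda,y)$ satisfy
\begin{equation}\label{sosc}
h^THh+\Gamma\|G_{\Str(y)}h\|^2\ge\|h\|^2/\Gamma\qquad\text{for all }h.
\end{equation}
This is a uniform version of the strong second-order condition for non-unique multipliers \cite{Robinson}.

\smallskip\noindent{\bf Hidden convexity.} The feasible set is closed and lies in $\{\|z\|_\infty\le\Gamma\}$. For all feasible $z,z'$ and $\alpha\in[0,1]$, there is a feasible $z^\alpha$ such that, for every $k$,
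\begin{equation}\label{hidden}
|z_k^\alpha-z_k|\le\Gamma\alpha|z_k'-z_k|,\qquad l_k(z_k^\alpha)\le(1-\alpha)l_k(z_k)+\alpha l_k(z_k')-\frac{\alpha(1-\alpha)}{\Gamma}|z_k'-z_k|^2 .
\end{equation}
Property \eqref{hidden} holds if uniformly bi-Lipschitz changes of the variables $z_k$ make the dynamics linear, the constraint sets convex and the costs uniformly strongly convex. The method does not need to know these coordinates.

\begin{theorem}\label{thm:linear}
Let $z^0$ be feasible, and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The second-order condition holds at $z^*$, Assumptions~\ref{as:stab} and~\ref{as:slater} hold at all feasible $z$ with $\|z-z^*\|_\infty\le1/\Gamma$, and $\|z^0-z^*\|_\infty\le1/C$.
\item[(b)] Hidden convexity holds, Assumptions~\ref{as:stab} and~\ref{as:slater} hold at all feasible trajectories, and $z^*$ is the global minimizer.
\end{enumerate}
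Then the reserve steps produce feasible trajectories with
\[
\max_{0\le k\le N}|z_k^t-z_k^*|\le Ce^{-t/C}\qquad\text{for all }t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Thus $C\log(2/\varepsilon)$ iterations determine every state and control to accuracy $\varepsilon\le1$, on any horizon.

\begin{remark}
Failure of LICQ is the source of numerical trouble that \cite{SSS} identifies for its exact recursion. Theorem~\ref{thm:linear} allows such failure, and makes no claim that the multipliers converge.
\end{remark}

\subsection{Newton Steps with a Reserve}

The curvature added by \eqref{sub} prevents fast final convergence. Near a solution we therefore fix the reserve in advance. Given a triple $(z,\lambda,y)$, set $\sigma=M'\res(z,\lambda,y)^2$ and solve the QP
\begin{equation}\label{newton}
\min_{\delta\in\T}\ g^T\delta+\tfrac12\delta^TH\delta\quad\text{s.t.}\quad c_k+J_k\delta_k\ge\sigma\one,\ \text{ with equality on }\Str(y).
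\end{equation}
A \emph{Newton step} returns the rollout \eqref{roll} of the solution, together with the multipliers of \eqref{newton}. It costs one QP, one Riccati recursion and one rollout.

Let $\Act=\{(k,i):c_{k,i}\le1/\Gamma\}$. Call the triple \emph{$\Gamma$-regular} if
\[
\|\lambda\|_\infty,\|y\|_\infty\le\Gamma,\qquad G_\Act G_\Act^T\succeq\Gamma^{-2}I,\qquad h^THh\ge\|h\|^2/\Gamma\ \text{ on }\ker G_{\Str(y)} .
\]
For $(\Gamma/2)$-regularity, replace $\Gamma$ by $\Gamma/2$ here and in the definitions of $\Act$ and $\Str$.

\begin{theorem}\label{thm:newton}
There is $M'\le C$ with the following property. Let $(z^0,\lambda^0,y^0)$ be $(\Gamma/2)$-regular with residual at most $1/C$. Let Assumption~\ref{as:stab} hold at all feasible $z$ with $\|z-z^0\|_\infty\le1$. Then all Newton steps from this triple are well defined, each QP is strictly convex on its feasible set, and each rollout is feasible. The triples converge to a KKT triple $(z^*,\lambda^*,y^*)$, and their residuals satisfy
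\[
\res_{t+1}\le C\,\res_t^2\le\tfrac12\res_t,\qquad \|z^t-z^*\|_\infty\le C\,\res_t .
\]
\end{theorem}

The proof is in Appendix~\ref{app:newton}.

\subsection{The Algorithm}

One iteration at a feasible trajectory $z$ consists of three steps.

\smallskip\noindent\emph{Step 1}: Compute LQR gains for the linearized dynamics, ignoring the constraints.

\smallskip\noindent\emph{Step 2}: Solve \eqref{sub}, or solve \eqref{newton} if the residual is small.

\smallskip\noindent\emph{Step 3}: Perform the rollout \eqref{roll} with the full step.

\smallskip
If a Newton step is undefined, is infeasible or fails to halve the residual, the method returns to its last reserve iterate and takes a reserve step. Theorems~\ref{thm:global} and~\ref{thm:linear} then continue to apply to the reserve iterates. These steps do not require prior knowledge of $\Gamma$. Feasibility and the descent inequality \eqref{descent} below can be checked after each rollout, and a trial value of $\Gamma$ can be doubled until both hold.

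\section{The Fuel Problem Revisited}

Problem \eqref{fuel} is well conditioned, uniformly in $N$. The feedback $\delta w=-2\,\delta x$ is deadbeat for every linearization. Hence Assumption~\ref{as:stab} holds with an absolute constant $\Gamma$ at every feasible trajectory with $|x_N|\le2$.

At $z(s)$, take $\lambda_k=-2^{1-k}$, give the constraint $w_k\ge0$ the multiplier $1-2^{-k}$, and set the other multipliers to zero. The residual is $2s$. For $\Gamma$ above an absolute constant, both $\Act$ and $\Str$ consist of the constraints $w_k\ge0$ with $k\ge1$.

The matrix $G_\Act$ has a right inverse of norm $O(1)$. To construct it, set $\delta v=0$ and $\delta x_N=0$, solve the linearized dynamics backward to $k=1$, and choose $\delta w_0$ to satisfy the first equation. The backward recursion contracts by $1/2$. The same recursion gives $\|\delta\|^2=O(\delta x_N^2+\|\delta v\|^2)$ on $\ker G_\Str$, while $\delta^TH\delta\ge\delta x_N^2+2\|\delta v\|^2$. The triple is therefore regular with an absolute constant.

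Fix a small enough $s>0$, independent of $N$. By Theorem~\ref{thm:newton}, Newton steps with a reserve reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. Their limit is the optimum, since a KKT point with $0<w_0<2$ must have the costates above. From the same trajectory, Hybrid SQP needs $\Omega(2^{N/2})$ iterations of bounded cost to reduce the optimality gap by more than a factor of four.

\section{Conclusions}

With active constraints, no feedback law makes the standard SQP direction usable on all long horizons. A quadratic reserve, combined with gains that ignore the constraints, gives global, linear and quadratic convergence guarantees whose constants do not depend on the horizon.

The results count iterations, and each iteration still solves a convex problem over the full horizon. Stabilizability along the iterates is an assumption. The constants are conservative, and we have not tested the method numerically. Reserves that are adapted to each constraint, in place of the scalar recursion \eqref{tube}, are a natural next step.

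\appendices

\section{Related Work}\label{app:related}

Using stabilizing feedback to map a predicted perturbation to a true trajectory is the basis of Hauser's projection operator \cite{Hauser} and of feasibility-perturbed SQP \cite{TWR}. In \cite{SSS}, LQR gains appear as a backup for the sensitivity gains. Tubes that cover linearization errors are used in \cite{Cannon}, and scalar tube dynamics in \cite{Kohler}, to obtain recursive feasibility and stability of predictive controllers. Interior methods also keep a margin \cite{IPDDP}, and \cite{Box} studies its effect on closed-loop robustness empirically. Theorem~\ref{thm:lower} does not apply to interior methods, since they change the search direction.

Sub-problem \eqref{sub} is a dynamic version of the moving balls method \cite{AST}, whose descent argument we adapt for Theorem~\ref{thm:global}(a). A similar scaling of the residual by the multipliers is used in \cite{HY}. Exploiting convexity in unknown coordinates goes back at least to \cite{NP}, and \cite{Roulet} relates feedback linearization to global convergence of unconstrained iLQR and DDP.

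Horizon-uniform sensitivity bounds are proved in \cite{NA} under controllability and without inequalities, and in \cite{SAZ} under uniform LICQ. Lemma~\ref{lem:qp} is a result of that type. Its proof uses continuation across active sets \cite{Hager} and the decay of inverses of band matrices \cite{DMS}. Theorem~\ref{thm:linear} cannot use these tools, because its KKT matrices may be singular. Its proof instead borrows exponentially weighted energy estimates from the theory of partial differential equations, with a weight that widens as the iteration proceeds.

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The stated range of $t$ implies $2t\sqrt{aR}\le s/2$. We may assume $t\ge1$, so that $aR<1/10$. Every iterate has $x_N\le R$. By \eqref{x1}, it has $x_1\le aR$ and $w_0\le1.1$.

Let $\delta x_1=\delta w_0+2v_0\delta v_0$ be the planned change of $x_1$. We claim that, at any iterate with $|v_0|\le3s/2$,
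\begin{equation}\label{claim}
\delta x_1\ge-2aR .
\end{equation}
We may assume $\delta x_1<0$. Then $\delta w_0<2|v_0\delta v_0|\le2(0.15)(1.15)<0.4$, so the upper bound on $w_0$ is inactive in the sub-problem.

\emph{Case (a).} Let $\lambda$ be the costates of \eqref{qp}. They satisfy
\[
\lambda_k=\xi_k\delta x_k+2\lambda_{k+1}\quad(1\le k<N),\qquad \lambda_N=x_N+Z_N\delta x_N .
\]
Moreover, $\delta w_k$ and $\delta v_k$ minimize
\[
(1+\lambda_{k+1})\delta w+\tfrac12\rho_k\delta w^2\qquad\text{and}\qquad(4+2\lambda_{k+1})v_k\delta v+\tfrac12\chi_k\delta v^2
\]
over intervals containing zero. Optimality of $\delta w_0$ gives $\lambda_1\ge-1-\rho_0\delta w_0\ge-1.05$.

Suppose that $\delta x_k<0$ and $\lambda_k\ge-1.05$ for some $1\le k<N$. Then $\lambda_{k+1}\ge\lambda_k/2>-1$. It follows that $\delta w_k\le0$ and $v_k\delta v_k\le0$, and hence $\delta x_{k+1}\le2\delta x_k<0$. By induction, $\delta x_N\le\delta x_1/a<0$ and $\lambda_N>-1$. Therefore $\delta x_N\ge Z_N\delta x_N>-1-R$, which proves \eqref{claim}.

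\emph{Case (b).} Control-limited DDP propagates a value model $p_k\delta x+\frac12P_k\delta x^2$ backward from $p_N=x_N$ and $P_N=Z_N$. Its feedforward term minimizes the one-step model at $\delta x_k=0$ over the box. It gives clamped controls zero gain, and gives free controls the gain that minimizes the model. For admissible models, $P_k\ge0$. For $k\ge1$, all linear and cross terms in $\delta v_k$ vanish at $v_k=0$, so $v_k$ remains zero in every iteration.

For $k\ge1$, let $\kappa_k\in[-w_k,2-w_k]$ be the feedforward term for $w_k$, and put $\mu_k=p_{k+1}+P_{k+1}\kappa_k$. The derivative of the one-step model at $\kappa_k$ is $D_k=1+\rho_k\kappa_k+\mu_k$. Either $D_k$ or the gain is zero, so $p_k=2\mu_k$. There are two possibilities.
\begin{itemize}
\item If $D_k\le0$, then $\mu_k\le-3/4$ and $p_k\le-3/2$.
\item If $D_k>0$, the control is clamped at its lower bound. Then $\kappa_k\le0$, so $p_{k+1}\ge\mu_k>-1$. Also $p_k\le2p_{k+1}$ and $P_k\ge4P_{k+1}$.
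\end{itemize}
At $k=0$, optimality of $\delta w_0$ gives $p_1+P_1\delta x_1\ge-1.05$. Thus $p_1>-3/2$, and by induction the second possibility holds at every $k\ge1$. Hence $p_1\le R/a$ and $P_1\ge a^{-2}$. We obtain $\delta x_1\ge-(1.05+R/a)a^2\ge-2aR$, which proves \eqref{claim}.

\emph{Conclusion.} In both cases the first control changes by $\alpha_j\delta u_0^j$ in iteration $j$. Therefore
\[
x_1^{j+1}=x_1^j+\alpha_j\delta x_1^j+(v_0^{j+1}-v_0^j)^2 .
\]
Suppose that $|v_0^j-s|\le s/2$ for all $j<t$. Sum this identity, using \eqref{claim}, $x_1^0=-a^2$ and $x_1^t\le aR$:
\[
\sum_{j<t}(v_0^{j+1}-v_0^j)^2\le aR+a^2+2aRt\le4aRt .
\]
By Cauchy--Schwarz, $|v_0^t-s|\le2t\sqrt{aR}\le s/2$. By induction this holds throughout the stated range. Equation \eqref{gap} then gives $\J(z^t)-\J^*\ge(v_0^t)^2\ge s^2/4$.
\end{proof}

\section{Rollouts, Descent and Multipliers}\label{app:global}

A superscript $x$ denotes the state component of a stage vector.

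\begin{lemma}\label{lem:roll}
Let Assumption~\ref{as:stab} hold at $z$, and let $\delta\in\T$ satisfy $\max_kr_k\le1/(128\Gamma^7)$. Then the rollout \eqref{roll} satisfies
\[
|z_k^+-z_k-\delta_k|\le8\Gamma^3r_k,\qquad |z_k^+-z_k|\le2\sqrt{r_k}.
\]
If $\varphi$ is $l_k$ or a component of $c_k$, then $|\varphi(z_k^+)-\varphi(z_k)-\nabla\varphi(z_k)^T\delta_k|\le10\Gamma^4r_k$.
\end{lemma}

\begin{proof}
Let $e_k=z_k^+-z_k-\delta_k$. Its control component is $K_ke_k^x$, so $|e_k|\le2\Gamma|e_k^x|$ and $e_0=0$. Suppose that $|e_j|\le8\Gamma^3r_j$ for all $j<k$. Then $|e_j|^2\le r_j/(2\Gamma)$ and $|\delta_j+e_j|\le2\sqrt{r_j}\le1$. By Taylor's theorem,
\[
|e_{j+1}^x-(A_j+B_jK_j)e_j^x|\le\tfrac\Gamma2|\delta_j+e_j|^2\le\Gamma\Big(|\delta_j|^2+\frac{r_j}{2\Gamma}\Big).
\]
Put $\varrho=1-1/\Gamma$. We have $r_j\le\theta^{-(k-1-j)}r_{k-1}$ and $\sum_{i\ge0}(\varrho/\theta)^i\le2\Gamma$. Hence \eqref{stab} gives
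\[
|e_k^x|\le\Gamma^2\sum_{j<k}\varrho^{k-1-j}\Big(|\delta_j|^2+\frac{r_j}{2\Gamma}\Big)\le2\Gamma^2r_{k-1}\le4\Gamma^2r_k .
\]
This completes the induction and proves the first two bounds. The error in $\varphi$ is at most $\Gamma|e_k|+\frac\Gamma2|z_k^+-z_k|^2\le10\Gamma^4r_k$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:stab} hold at $z$. Suppose that all inequalities are strict at $z$, or that Assumption~\ref{as:slater} holds there. Then \eqref{sub} has multipliers, its solution satisfies the hypothesis of Lemma~\ref{lem:roll}, and $z^+$ is feasible. Strict inequalities remain strict, and
\begin{equation}\label{descent}
\J(z)-\J(z^+)\ge\sum_k\left(y_k^Tc_k+\frac{|\nabla L_k|^2}{4M(1+\pi_k)}\right).
\end{equation}
\end{lemma}

\begin{proof}
The objective of \eqref{sub} is strongly convex, and either $0$ or a small multiple of $d$ is strictly feasible. A solution and multipliers therefore exist. Any constraint at time-step $k$ gives $Mr_k\le\Gamma+\Gamma\sqrt{r_k}$. This forces $r_k\le1$, and then $r_k\le2\Gamma/M=1/(128\Gamma^7)$.

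By Lemma~\ref{lem:roll}, $c_k(z_k^+)\ge(M-10\Gamma^4)r_k\one$. This is positive if $r_k>0$, and $z_k^+=z_k$ if $r_k=0$. The feasibility statements follow.

Since $\sum_kY_kr_k=\sum_k\pi_k|\delta_k|^2$, the KKT conditions of \eqref{sub} give
\begin{equation}\label{kkt}
\nabla L_k=-2M(1+\pi_k)\delta_k,\qquad y_k^T(c_k+J_k\delta_k)=MY_kr_k .
\end{equation}
Multiply the first equation by $\delta_k$ and sum. The costate terms cancel because $\delta\in\T$. Using the second equation, we get
\[
g^T\delta=-\sum_ky_k^Tc_k-M\sum_k(2+\pi_k)|\delta_k|^2 .
\]
By Lemma~\ref{lem:roll} and $\sum_kr_k\le2\Gamma\|\delta\|^2$, we have $\J(z^+)-\J(z)\le g^T\delta+M\|\delta\|^2$. Substituting the first equation of \eqref{kkt} proves \eqref{descent}.
\end{proof}

We now introduce weights. Fix a time-step $i$ and $0<\zeta\le1/(4\Gamma)$. For a scalar sequence $b$, define
\[
\psi_k=e^{-\zeta|k-i|},\qquad \ws{b}=\sum_{k=0}^N\psi_kb_k .
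\]
Expressions inside $\ws{\cdot}$ are evaluated at each time-step. We have $\ws{1}\le3/\zeta$. Young's inequality therefore gives, for every $\beta>0$,
\begin{equation}\label{young}
\zeta\ws{|h|}\le\beta\ws{|h|^2}+\zeta/\beta .
\end{equation}
Since $\theta e^\zeta\le e^{-1/(4\Gamma)}$, we also have $\ws{r}\le8\Gamma\ws{|\delta|^2}$ and $\ws{\pi}\le8\Gamma\ws{Y}$. Finally, for $j\le k$,
\[
\psi_k-\psi_j\le\zeta(k-j)\psi_k\le\zeta(k-j)e^{\zeta(k-j)}\psi_j .
\]
When $\|\delta\|_\infty\le1$, this implies
\begin{equation}\label{swap}
\ws{Yr}-\ws{\pi|\delta|^2}=\sum_{j\le k}\theta^{k-j}(\psi_k-\psi_j)Y_k|\delta_j|^2\le C\zeta\min\big\{\ws{Y},\ \|Y\|_\infty\ws{|\delta|^2}\big\}.
\end{equation}

\begin{lemma}\label{lem:mult}
Under Assumptions~\ref{as:stab} and~\ref{as:slater}, the multipliers of \eqref{sub} satisfy $\|y\|_\infty+\|\lambda\|_\infty\le C$.
\end{lemma}

\begin{proof}
Let $0<\eta\le1/\Gamma$ and $h=\eta d-\delta\in\T$, so that $\|h\|_\infty\le2$. We correct the sequence $\psi_kh_k$ by feedback so that it lies in $\T$. Define
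\[
q_0=0,\qquad q_{k+1}=(A_k+B_kK_k)q_k+(\psi_k-\psi_{k+1})h_{k+1}^x,\qquad b_k=\psi_kh_k+(q_k,K_kq_k),
\]
with no control component at $k=N$. Then $b\in\T$, and \eqref{stab} gives $|b_k-\psi_kh_k|\le C\zeta\psi_k$.

Multiply the first equation of \eqref{kkt} by $b_k$ and sum. The costate terms cancel, and
\[
\sum_k(J_k^Ty_k-2M\pi_k\delta_k)^Tb_k=\sum_k(g_k+2M\delta_k)^Tb_k\le C/\zeta .
\]
Replacing $b_k$ by $\psi_kh_k$ changes the left side by at most $C\zeta\ws{Y}$. By Assumption~\ref{as:slater} and $c_k\ge0$, we have $c_k+\eta J_kd_k\ge(\eta/\Gamma)\one$. Together with \eqref{kkt}, this gives
\[
y_k^TJ_kh_k\ge Y_k(\eta/\Gamma-Mr_k).
\]
Also $-2\delta_k^Th_k\ge|\delta_k|^2-\eta^2\Gamma^2$. Using \eqref{swap}, we conclude that
\[
\big(\eta/\Gamma-C_1\eta^2-C_1\zeta\big)\ws{Y}\le C/\zeta
\]
for some $1\le C_1\le C$ that is independent of $\eta$ and $\zeta$. Choose $\eta=1/(4C_1\Gamma)$ and $\zeta=\eta^2$. The bracket then equals $\eta/(2\Gamma)$, so $Y_i\le\ws{Y}\le C$. The time-step $i$ was arbitrary.

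It follows that $\pi_k\le C$. Add $K_k^T$ times the control component of the first equation of \eqref{kkt} to its state component. This gives $|\lambda_k-(A_k+B_kK_k)^T\lambda_{k+1}|\le C$, and likewise $|\lambda_N|\le C$. By \eqref{stab}, $\|\lambda\|_\infty\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Lemma~\ref{lem:descent} at each iterate and sum \eqref{descent} over $t$. For part (b), use Lemma~\ref{lem:mult} to bound $\pi_k$.
\end{proof}

\section{Convergence at Every Time-Step}\label{app:linear}

In this appendix all multipliers are bounded by $C$, by hypothesis or by Lemma~\ref{lem:mult}. Set $\lambda_{N+1}=0$. For any $h$ with $h_0^x=0$, summation by parts gives
\begin{equation}\label{parts}
\Big|\sum_k\psi_k\big(\lambda_{k+1}^Th_{k+1}^x-\lambda_k^Th_k^x\big)\Big|=\Big|\sum_{k\ge1}(\psi_{k-1}-\psi_k)\lambda_k^Th_k^x\Big|\le C\zeta\ws{|h|}.
\end{equation}

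\begin{lemma}[Weighted descent]\label{lem:wd}
Under Assumptions~\ref{as:stab} and~\ref{as:slater}, a reserve step satisfies
\begin{align}
\ws{g^T\delta}&\le-\ws{y^Tc}-\tfrac32M\ws{|\delta|^2}+C\zeta,\label{wd1}\\
\ws{l(z^+)-l(z)}&\le-\ws{E}/C+C\zeta .\label{wd2}
\end{align}
\end{lemma}

\begin{proof}
Multiply the first equation of \eqref{kkt} by $\psi_k\delta_k$ and sum. The second equation of \eqref{kkt}, together with \eqref{swap}, \eqref{parts} and $\|\delta\|_\infty\le1$, yields
\[
\ws{g^T\delta}\le-\ws{y^Tc}-M\ws{(2+\pi)|\delta|^2}+C\zeta\ws{|\delta|}.
\]
Now \eqref{young} gives \eqref{wd1}. By Lemma~\ref{lem:roll}, the rollout adds at most $10\Gamma^4\ws{r}\le\frac M2\ws{|\delta|^2}$ to the weighted cost. Since $|\nabla L_k|\le C|\delta_k|$, we obtain \eqref{wd2}.
\end{proof}

\begin{lemma}[Weighted comparison]\label{lem:wc}
There are $s_*,\zeta_*\ge1/C$ with the following property. Let $z,z'$ be feasible, let $(\lambda,y)$ be bounded by $C$, and let $E$ be evaluated at $(z,\lambda,y)$. Suppose that either
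\begin{enumerate}
\item[(a)] the hypotheses of Theorem~\ref{thm:linear}(a) on $z^*$ hold, and $\|z-z^*\|_\infty$, $\|z'-z^*\|_\infty$ and $\res(z,\lambda,y)$ are at most $s_*$; or
\item[(b)] the hypotheses of Theorem~\ref{thm:linear}(b) hold.
\end{enumerate}
Then, for $\zeta\le\zeta_*$,
\begin{equation}\label{wc}
\ws{l(z)-l(z')}+\ws{|z'-z|^2}/C\le C\big(\ws{E}+\zeta\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $h=z'-z$ and $D=\ws{|h|^2}$. For any feasible $z''$, the definition of $L_k$ and \eqref{parts} give
\begin{equation}\label{lag}
\ws{l(z'')-l(z)}\ge\ws{L(z'')-L(z)}+\ws{y^Tc(z'')}-\ws{y^Tc(z)}-C\zeta\ws{|z''-z|}.
\end{equation}

\emph{Case (a).} Write $s=s_*$. For $s\le1/C$ we have $\res(z^*,\lambda,y)\le Cs\le1/\Gamma$, so \eqref{sosc} applies. In this case, all Jacobians and Hessians are evaluated at $z^*$. We use \eqref{sosc} for the sequence $\tilde h_k=\sqrt{\psi_k}\,h_k$.

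Both trajectories satisfy the dynamics, so $|h_{k+1}^x-[A_k\ B_k]h_k|\le Cs|h_k|$. The dynamics rows therefore contribute at most $C(s^2+\zeta^2)D$ to $\|G_{\Str(y)}\tilde h\|^2$.

For $(k,j)\in\Str(y)$ we have $y_{k,j}\ge1/\Gamma>s$. The residual bound then gives $c_{k,j}(z_k)\le s$, and so $c_{k,j}(z_k')\le Cs$. Both values are nonnegative. Hence
\[
|(J_kh_k)_j|^2\le3c_{k,j}(z_k')^2+3c_{k,j}(z_k)^2+Cs^2|h_k|^2\le Cs\,y_{k,j}\big(c_{k,j}(z_k')+c_{k,j}(z_k)\big)+Cs^2|h_k|^2 .
\]
For $s,\zeta\le1/C$, condition \eqref{sosc} now gives
\[
\tilde h^TH\tilde h\ge\frac{D}{2\Gamma}-\ws{y^Tc(z')}-\ws{y^Tc(z)} .
\]
By Taylor's theorem,
\[
\ws{L(z')-L(z)}\ge-\ws{|\nabla L(z)|\,|h|}+\tfrac12\tilde h^TH\tilde h-CsD .
\]
Insert these two bounds into \eqref{lag} with $z''=z'$. The term $\ws{y^Tc(z')}$ is nonnegative and is left with a positive coefficient, so it can be dropped. For $s\le1/C$ we obtain
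\begin{equation}\label{pre}
\ws{l(z)-l(z')}+\frac{D}{8\Gamma}\le C\ws{y^Tc(z)}+C\ws{(|\nabla L(z)|+\zeta)|h|}.
\end{equation}

\emph{Case (b).} Take $z''=z^\alpha$ with $\alpha\le1/(2\Gamma^2)$, so that $\|z^\alpha-z\|_\infty\le1$. By \eqref{hidden}, \eqref{lag} and Taylor's theorem,
\[
\alpha\ws{l(z)-l(z')}+\frac{\alpha D}{2\Gamma}\le\ws{y^Tc(z)}+C\alpha\ws{(|\nabla L(z)|+\zeta)|h|}+C\alpha^2D .
\]
Choose $\alpha=1/C$ small enough to absorb the last term, and divide by $\alpha$. This gives \eqref{pre} again.

In both cases, Young's inequality and \eqref{young} turn \eqref{pre} into \eqref{wc}.
\end{proof}

\begin{lemma}\label{lem:small}
Let the hypotheses of Theorem~\ref{thm:linear}(a) on $z^*$ hold, and let $z$ be feasible with $\|z-z^*\|_\infty\le s$, where $0<s\le1/C$. Then the reserve step at $z$ has $\res(z,\lambda,y)\le Cs^{1/4}$ and $\|z^+-z^*\|_\infty\le Cs^{1/4}$.
\end{lemma}

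\begin{proof}
At $(z,\lambda^*,y^*)$, each stage Lagrangian has gradient at most $Cs$. Feasibility of $\delta$ gives $(y_k^*)^TJ_k\delta_k\ge-(y_k^*)^Tc_k(z_k)\ge-Cs$. With \eqref{parts} and $\|\delta\|_\infty\le1$, these bounds imply
\[
\ws{g^T\delta}\ge-Cs/\zeta-C\zeta\ws{|\delta|}.
\]
Combining this with \eqref{wd1} and \eqref{young} gives $\ws{y^Tc+|\delta|^2}\le C(s/\zeta+\zeta)$. Take $\zeta=\sqrt s$. Then $y_i^Tc_i+|\delta_i|^2\le C\sqrt s$ for every $i$. The conclusions follow from $|\min(c_i,y_i)|^2\le y_i^Tc_i$, equation \eqref{kkt} and Lemma~\ref{lem:roll}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
In both cases $z^*$ has bounded multipliers with $E=0$. In case (a) this is assumed. In case (b), a reserve step cannot decrease the cost at $z^*$, so it follows from \eqref{descent} and Lemma~\ref{lem:mult}.

Put $F_t=\ws{l(z^t)-l(z^*)}$. Suppose for now that Lemma~\ref{lem:wc} applies to the ordered pairs $(z^j,z^*)$ for $j<t$, and to $(z^*,z^t)$. The first pairs give $F_j\le C(\ws{E^j}+\zeta)$. With \eqref{wd2}, this yields
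\[
F_{j+1}\le(1-1/C)F_j+C\zeta\qquad(j<t).
\]
The last pair gives $|z_i^t-z_i^*|^2\le C(F_t+C\zeta)$.

In case (a), let $s_0\in(0,1]$ be an upper bound on $\|z^0-z^*\|_\infty$. In case (b), let $s_0=1$. Then $F_0\le Cs_0/\zeta$, and hence
\[
|z_i^t-z_i^*|^2\le C\big(s_0e^{-t/C}/\zeta+\zeta\big).
\]
The iterates do not depend on $i$ or $\zeta$, so we may choose both after fixing $t$. Taking $\zeta=\zeta_*(s_0e^{-t/C})^{1/2}$ and maximizing over $i$ gives
\begin{equation}\label{final}
\|z^t-z^*\|_\infty\le C\big(s_0e^{-t/C}\big)^{1/4}.
\end{equation}
In case (b), Lemma~\ref{lem:wc} always applies, and the proof is complete.

In case (a), choose $s_1\ge1/C$ small enough that Lemma~\ref{lem:small} applies with $s=s_1$, and that $s_1$ and both bounds in that lemma are at most $s_*$. Then choose $s_0\le s_1$, still at least $1/C$, so that the right side of \eqref{final} is at most $s_1$ for all $t$. Suppose that $z^0,\ldots,z^{t-1}$ lie within $s_1$ of $z^*$. By Lemma~\ref{lem:small}, all the pairs used above satisfy the hypotheses of Lemma~\ref{lem:wc}. Thus \eqref{final} holds, and $z^t$ also lies within $s_1$ of $z^*$. Induction completes the proof.
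\end{proof}

\section{Quadratic Convergence}\label{app:newton}

\begin{lemma}\label{lem:qp}
Let Assumption~\ref{as:stab} hold at $z$, and let $(z,\lambda,y)$ be $\Gamma$-regular with residual $\epsilon\le1/C$. For any $0\le\sigma\le\epsilon$, problem \eqref{newton} has a unique primal--dual solution $(\delta,\lambda^+,y^+)$. It satisfies $y^+\ge0$ and
\[
\|\delta\|_\infty+\|\lambda^+-\lambda\|_\infty+\|y^+-y\|_\infty\le C_0\epsilon,\qquad C_0\le C .
\]
\end{lemma}

\begin{proof}
Set $\hat c=c-\min(c,y)$ and $\hat y=y-\min(c,y)$. These vectors are nonnegative and complementary. Since $\epsilon<1/\Gamma$, we have $\Str(y)\subseteq\Act$, $\hat c=0$ on $\Str(y)$, and $\hat y=0$ outside $\Act$. Let $\hat g=g-\nabla L(z,\lambda,\hat y)$, so that $\|\hat g-g\|_\infty\le C\epsilon$.

Drop the constraints outside $\Act$. Move the data of the resulting QP linearly from $(\hat g,\hat c)$ to $(g,c-\sigma\one)$, using a parameter $\tau\in[0,1]$. Each of these QPs is feasible because $G_\Act$ is onto. Each is strictly convex on the affine space defined by its equalities, and its multipliers are unique. At $\tau=0$ the primal--dual solution is $(0,\lambda,\hat y)$.

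For each $\tau$, the solution satisfies, up to the signs of the multipliers, a linear system with matrix
\[
W_I=\begin{bmatrix}H&G_I^T\\G_I&0\end{bmatrix},\qquad\Str(y)\subseteq I\subseteq\Act .
\]
Splitting the primal variable between $\ker G_I$ and its orthogonal complement, and using regularity, gives $\|W_I\|,\|W_I^{-1}\|\le C$. Ordered by time, $W_I$ is symmetric and block tridiagonal. With $\beta=\|W_I\|$,
\[
W_I^{-1}=\beta^{-2}\sum_{j\ge0}W_I\big(\mathrm{Id}-\beta^{-2}W_I^2\big)^j .
\]
The $j$th term has norm at most $C(1-1/C)^j$, and at most $4j+3$ nonzero blocks in each block row. Summing shows that $W_I^{-1}$ has norm at most $C$ with respect to $\|\cdot\|_\infty$.

For a fixed $I$, the solution of the linear system is affine in $\tau$, and it satisfies the remaining KKT inequalities on a closed, possibly empty, interval. Finitely many such intervals cover $[0,1]$, and the solutions agree on overlaps by uniqueness. The data move by at most $C\epsilon$ in $\|\cdot\|_\infty$, and therefore so does the solution.

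For $\epsilon\le1/C$, the dropped constraints hold strictly at $\tau=1$, and the multipliers on $\Str(y)$ remain positive. We have thus found the solution of \eqref{newton}, with $y^+\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Set $M'=20\Gamma^5C_0^2$. Consider a $\Gamma$-regular triple with residual $\epsilon\le1/C$, small enough that $\sigma=M'\epsilon^2\le\epsilon$. By Lemma~\ref{lem:qp}, $r_k\le2\Gamma C_0^2\epsilon^2$. Lemma~\ref{lem:roll} then gives $\|z^+-z-\delta\|_\infty\le C\epsilon^2$. It also shows that each component of $c_k(z_k^+)$ is within $\sigma$ of the corresponding component of $c_k+J_k\delta_k$. Hence $z^+$ is feasible, and $c_{k,j}(z_k^+)\le2\sigma$ whenever $y_{k,j}^+>0$.

Stationarity for \eqref{newton} reads $\nabla L(z,\lambda^+,y^+)+H\delta=0$. The multipliers change by at most $C\epsilon$, and the second derivatives are Lipschitz. Taylor's theorem therefore gives $\|\nabla L(z^+,\lambda^+,y^+)\|_\infty\le C\epsilon^2$. The new residual is at most $C\epsilon^2\le\epsilon/2$, and the triple moves by at most $C\epsilon$ in $\|\cdot\|_\infty$.

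It remains to show that regularity persists. Consider a triple within $\|\cdot\|_\infty$-distance $s\le1/C$ of the initial one. Its set $\Act$, defined with $\Gamma$, is contained in the initial set defined with $\Gamma/2$. Its set $\Str$ contains the corresponding initial set. The matrices $H$ and $G_I$ are banded, so they change by at most $Cs$ in operator norm. Every vector $h$ in the new kernel is then within $Cs\|h\|$ of the initial kernel. It follows that the nearby triple is $\Gamma$-regular.

The residuals at least halve at each step, so the total movement is at most $C\,\res_0$. For $\res_0\le1/C$, all iterates therefore stay in this neighborhood, by induction. They form a Cauchy sequence, and their limit has zero residual. Summing the movements from iteration $t$ onward gives $\|z^t-z^*\|_\infty\le C\,\res_t$.
\end{proof}

\end{document}
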